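# Exact Conditions for Global Constructibility from Intermittent Ranges along Generic Trajectories, in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that knows the shape of its trajectory is localised when only one roto-translation of that shape fits the ranges collected from known anchors. Riz, Palopoli and Fontanelli found which distributions of the measurements achieve this for one planar vehicle, away from degenerate trajectories. We answer the question in every dimension $d\ge2$, for every anchor layout, and for any number of vehicles that may also range each other. Suppose that each measurement point avoids finitely many hyperplanes determined by the earlier points. Then an explicit integer $\sigma$ decides the outcome: the solution is unique if $\sigma\ge1$, finitely ambiguous if $\sigma=0$, and part of a family of dimension $-\sigma$ if $\sigma<0$. In the first case the exceptional trajectories have codimension exactly $\sigma$. For one vehicle, generic data and $d(d+1)/2$ measurements, we also compute the number of complex solutions for every distribution among the anchors that makes this number finite.

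## I. Introduction

Odometry gives a robot the shape of its path, but not the placement of that path in the world. Ranges from fixed anchors can supply the placement. When they arrive one at a time, trilateration is unavailable, and it matters how many ranges are collected and from which anchors. For aerial vehicles and for teams, the alignments among the anchors and the pattern of mutual measurements matter as well.

**Related work:** Riz, Palopoli and Fontanelli [1, Thms. 2 and 3] studied one planar vehicle with $N$ measurements. Apart from degenerate cases, they showed that it is constructible exactly when $N\ge4$ and no anchor provides more than $N-2$ measurements. Their positive result asks the last point to avoid certain critical lines. They also bound the number of indistinguishable trajectories for each distribution, and list multi-agent systems as future work. The relative pose of two robots is treated in [2] in the plane and in [3] in space.

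The closest uniqueness results come from rigidity theory. Yu, Fidan and Anderson [4] describe how to merge two generic globally rigid formations in dimensions two and three. Connelly, Jordán and Whiteley [5] characterise global rigidity of bodies joined by generic, pairwise disjoint bars in every dimension. Tanigawa [6] gave a vertex-removal method for generic frameworks that reproves this, and [7] determines the globally linked pairs. In our problem many bars share an anchor, and the anchors are prescribed and may be in special position. Katoh and Tanigawa [8] handle prescribed boundaries, for infinitesimal rigidity.

The number of complex solutions of a minimal problem is classical in low dimension. It is 6 in the plane (see [2]) and 40 in space, where all solutions can be real [9]. Faugère and Lazard [10] treat shared joints in space, and [11] realises 40 as the degree of a conformal compactification of $SE(3)$. In arbitrary dimension, [12] computes the degree of $SO(n)$ and [13] studies realisation numbers of general graphs.

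**Paper contributions:** We consider exact ranges, each taken at its own measurement point, and study uniqueness at the true state. Call a trajectory *regular* if each point avoids finitely many hyperplanes determined by its predecessors.

- Theorem 1 gives a necessary and sufficient condition for constructibility along regular trajectories, for any dimension, layout and number of vehicles. The counting condition of [1] is the case of one planar vehicle.
- Theorem 2 gives the exact codimension of the exceptional trajectories, and the exact number of corrupted readings that regular trajectories tolerate.
- Theorem 3 treats one vehicle confined to a hyperplane that contains no anchor, such as a straight run in the plane.
- Theorem 4 counts the complex solutions of the generic minimal one-vehicle problem, for every dimension and every distribution with finitely many solutions. We know of no earlier formula covering shared anchors in all dimensions.

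Several tools are borrowed. Critical hyperplanes extend the bisector argument of [1], and the accompanying dimension count is familiar from identification theory [14]. Lemma 2 is a rank count of the kind found in [8]. The parity argument in Lemma 3 follows [15], [16]. Section IV uses the group compactifications of De Concini and Procesi [17] and a case of Brion's degeneration of the diagonal [18].

Section II sets up the problem. Section III decides global constructibility, Section IV counts solutions, and Section V draws the local consequences. Section VI concludes.

## II. Background and Problem Formulation

Consider vehicles $1,\dots,M$ in $\mathbb R^d$, $d\ge2$, and known anchors $B_1,\dots,B_p$, each measured at least once. As in [1], each vehicle knows its trajectory up to an element of the group $SE(d)$ of roto-translations, and the placed trajectory determines its state.

There are $N\ge1$ measurements, of two kinds.

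- An *anchor measurement* $k$ returns $\|P_k-B_i\|$, where $P_k$ is the true position of a vehicle $u$.
- A *mutual measurement* $k$ returns $\|P_k-P_k'\|$, where $P_k,P_k'$ are the true positions of vehicles $u\ne w$.

The *scheme* consists of the anchor positions and the list of who measures whom.

**Assumption 1** (Intermittent measurements). Each measurement has its own measurement points. Anchors may be reused freely.

A placement $g=(g_1,\dots,g_M)\in SE(d)^M$, taken relative to the true one, reproduces reading $k$ when

$$
\|g_uP_k-B_i\|^2=\|P_k-B_i\|^2,\quad\text{respectively}\quad \|g_uP_k-g_wP_k'\|^2=\|P_k-P_k'\|^2. \tag{1}
$$

Let $\mathcal I$ be the set of placements that reproduce all readings. The system is *constructible* (at the true state) if $\mathcal I=\{\mathrm{id}\}$. We also consider (1) over $SE(d,\mathbb C)^M$, reading $\|v\|^2$ as $v^\top v$.

**Definition 1.** An anchor measurement is *blind* to $g$ if $g_uB_i=B_i$. A mutual measurement is blind to $g$ if $g_u=g_w$. For a set $K$ of measurements, $H(K)$ is the group of placements to which all members of $K$ are blind, and $\delta(K)=\dim H(K)$.

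A blind measurement satisfies (1) wherever it is taken. To compute $\delta(K)$, join two vehicles when $K$ contains a measurement between them. For each connected component $C$, let $r_C$ be the largest number of affinely independent anchors that $C$ measures within $K$. The component contributes to $H(K)$ a factor $SE(d)$ if $r_C=0$, and $SO(d+1-r_C)$ otherwise. Hence

$$
\delta(K)=\sum_C\binom{d+1-r_C}{2},
$$

and $H(K)$ is trivial when $\delta(K)=0$. The same statements hold over $\mathbb C$.

**Definition 2.** The *surplus* of the scheme is

$$
\sigma=\min\{\,N-|K|-\delta(K)\;:\;\delta(K)>0\,\}. \tag{2}
$$

A set $K$ attaining the minimum is a *minimiser*. The next property is immediate from (2).

**Property 1.** Deleting $j$ measurements lowers $\sigma$ by at most $j$. It lowers $\sigma$ by exactly $j$ if they all lie outside one minimiser.

**Definition 3.** List the measurement points as $X_1,\dots,X_L$ in order of collection, with $P_k$ before $P'_k$. A statement holds *for regular trajectories* if one can assign finitely many *critical hyperplanes* to each initial segment $(X_1,\dots,X_{l-1})$, so that the statement holds whenever every $X_l$ avoids the hyperplanes assigned to its predecessors.

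Finitely many such statements hold simultaneously for regular trajectories.

**Remark 1.** The conclusions below about $\mathcal I$ are semialgebraic conditions on the points. They hold almost surely when the points are independent and their laws give no mass to any hyperplane. Indeed, suppose failure had positive probability. By Fubini's theorem we could choose $X_1,X_2,\dots$ in turn off the critical hyperplanes, keeping the conditional probability of failure positive, which is a contradiction.

In particular, the conclusions hold for Lebesgue-almost all points. They also hold for almost all sampling instants along a fixed path of one vehicle, provided the path spends zero time in each hyperplane.

### A. Problem Statement

Given a scheme, we want to decide whether regular trajectories are constructible. If they are, we want the size of the exceptional set. If they are not, we want the size of $\mathcal I$.

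## III. Global Constructibility with Arbitrary Anchors

### A. Pathological conditions

In space, the distribution of the measurements alone does not decide constructibility.

**Example 1** (Aligned anchors). Let one vehicle in $\mathbb R^3$ collect any number of ranges from anchors on a line, and one range from an anchor off the line. Rotations about the line preserve all readings but the last. During a full turn, the last reading takes each non-extremal value twice, so there is generally a second solution. $\star$

The example rests on blind measurements. Every measurement that is not blind removes one degree of freedom, unless its points are critical.

**Lemma 1.** *Let $S\subset SE(d,\mathbb C)^M$ be locally closed in the Zariski topology. Suppose that $j$ given measurements are each blind to no element of $S$. For regular trajectories, the elements of $S$ that reproduce these readings form a set of dimension at most $\dim S-j$, which is empty if this number is negative.*

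*Proof.* If $A\ne A'$ are in $\mathbb C^d$, the equation $\|X-A\|^2=\|X-A'\|^2$ is affine in $X$ with nonzero linear part. Its real solutions therefore lie in a hyperplane, which we call a bisector of $A$ and $A'$.

Treat the $j$ measurements in order. Let $S'$ be the part of $S$ that reproduces those already treated, and choose one point $g$ in each irreducible component of $S'$.

For an anchor measurement, $g_u^{-1}B_i\ne B_i$. Thus $g$ violates (1) if $P_k$ avoids a bisector of these two points.

For a mutual measurement, $\gamma=g_w^{-1}g_u$ is not the identity, so its real fixed points lie in a hyperplane. Let $P_k$ avoid this hyperplane, and let $P_k'$ avoid a bisector of $P_k$ and $\gamma P_k$. Again $g$ violates (1).

These finitely many hyperplanes depend only on earlier points. Off them, the new equation vanishes identically on no component of $S'$, so the dimension drops. ∎

### B. Conditions for unconstructibility

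Let $J$ be the Jacobian at $g=\mathrm{id}$ of the halved squared ranges. It has $N$ rows and $\delta(\emptyset)=M\binom{d+1}2$ columns.

**Lemma 2.** *For regular trajectories, $\dim\ker J=\max(0,-\sigma)$.*

*Proof.* A tangent vector consists of velocity fields $v_u(X)=\Omega_uX+\tau_u$, with $\Omega_u$ skew-symmetric. By skew-symmetry, row $k$ maps it to

$$
(P_k-B_i)^\top v_u(B_i),\quad\text{respectively}\quad (P_k-P_k')^\top(v_u-v_w)(P_k'). \tag{3}
$$

Let $A_k$ be the set of rows obtained as the points of measurement $k$ vary. By (3), a tangent vector is annihilated by all of $A_k$ exactly when $v_u(B_i)=0$, respectively $v_u=v_w$. Thus the common kernel of $\bigcup_{k\in K}A_k$ is the Lie algebra of $H(K)$.

Rado's theorem in defect form [19, Sec. 11.2] says that the largest rank of a selection of one vector from each $A_k$ is

$$
\min_K\Big(N-|K|+\dim\operatorname{span}\bigcup_{k\in K}A_k\Big)=\delta(\emptyset)+\min_K\big(N-|K|-\delta(K)\big).
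$$

In the last minimum, the sets with $\delta(K)=0$ give nonnegative values, and the full set gives a nonpositive one. That minimum is therefore $\min(\sigma,0)$.

Choose a minor of the largest size that is not identically zero. By (3), it is affine in each point separately. Suppose it is still a nonzero polynomial after $X_1,\dots,X_{l-1}$ are fixed. As a polynomial in the points after $X_l$, it has a coefficient that is a nonzero affine function of $X_l$. Avoiding one hyperplane keeps this coefficient nonzero. Hence regular trajectories attain the largest rank. ∎

**Lemma 3.** *For regular trajectories, $\mathcal I$ contains a manifold of dimension $-\sigma$ through the identity if $\sigma<0$, and at least two points if $\sigma=0$.*

*Proof.* Let $K$ be a minimiser. Let $\varphi:H(K)\to\mathbb R^{N-|K|}$ give the squared ranges of the measurements outside $K$. The readings in $K$ are constant on $H(K)$. So the fibre of $\varphi$ through the identity lies in $\mathcal I$, and $\ker d\varphi_{\mathrm{id}}\subset\ker J$. By Lemma 2,

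$$
\dim\ker d\varphi_{\mathrm{id}}\le-\sigma=\delta(K)-(N-|K|).
$$

Thus $\varphi$ is a submersion at the identity, which settles the case $\sigma<0$.

Let $\sigma=0$. The full set of measurements has $\delta=0$, since otherwise $\sigma<0$. Every vehicle is therefore linked to an anchor by a chain of measurements, and bounded ranges force bounded translations. It follows that $\varphi$ is a proper map between manifolds of equal positive dimension.

For a proper map of this kind with connected target, the parity of the number of preimages is the same at all regular values. It is even here, because a vector with a negative entry has no preimage. If the identity were alone in its fibre, $\varphi(\mathrm{id})$ would be a regular value with one preimage. ∎

### C. Conditions for constructibility

The three lemmas combine into the main result.

**Theorem 1.** *Fix $d\ge2$, any number of vehicles, and any scheme satisfying Assumption 1. For regular trajectories:*

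1. *if $\sigma\ge1$, the system is constructible;*
2. *if $\sigma=0$, the set $\mathcal I$ is finite and has at least two elements;*
3. *if $\sigma<0$, the set $\mathcal I$ has dimension $-\sigma$.*

*In case 1 the identity is also the only complex solution of (1). In case 2 there are finitely many complex solutions.*

*Proof.* Let $S_K$ be the set of complex placements whose blind measurements are exactly those in $K$. These finitely many locally closed sets partition $SE(d,\mathbb C)^M$.

If $\delta(K)=0$, then $S_K\subset\{\mathrm{id}\}$. Otherwise, apply Lemma 1 to the measurements outside $K$. The solutions in $S_K$ have dimension at most

$$
\delta(K)-(N-|K|)\le-\sigma .
$$

This proves case 1. It also proves the upper bounds in cases 2 and 3, since the real dimension of the real solutions is at most the complex dimension of all solutions. Lemma 3 gives the lower bounds. ∎

For one vehicle, $\delta(K)$ depends only on the affine span $F$ of the anchors used in $K$. In (2) we may therefore take $K$ to contain all measurements from anchors in $F$. Let $N_F$ count the measurements from anchors outside $F$, and put $\dim\emptyset=-1$.

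**Corollary 1.** *One vehicle on a regular trajectory is constructible if and only if*

$$
N_F\ge\binom{d-\dim F}{2}+1
$$

*for $F=\emptyset$ and for every affine subspace $F$ of dimension at most $d-2$ spanned by anchors.*

For $d=2$ this is the condition of [1]. For $d=3$ it asks for seven measurements in all, at least four from outside any one anchor, and at least two from anchors off any one line.

Write $n_1+\dots+n_p$ for the distribution with $n_i$ measurements from $B_i$, where $n_1\ge\dots\ge n_p$. For anchors in general position,

$$
\sigma=\min_{0\le j\le d-1}\Big(\sum_{i>j}n_i-\binom{d+1-j}{2}\Big). \tag{4}
$$

For example, $3+2+2$ is constructible in space with any three non-collinear anchors.

**Example 2** (Cooperation). Two planar vehicles measure each other three times. The first also measures $B_1$ twice, and the second measures $B_2\ne B_1$ twice. Neither can localise itself from its anchor ranges alone. In (2) it suffices to test unions of these three groups of measurements, and every proper union gives the value $1$. So the team is constructible along regular trajectories. $\star$

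A surplus larger than one makes failure rarer and protects against faulty readings.

**Theorem 2.** *Let $\sigma\ge1$.*

1. *The lists $(X_1,\dots,X_L)$ for which the system is not constructible form a semialgebraic subset of $\mathbb R^{dL}$ of codimension exactly $\sigma$.*
2. *For regular trajectories, every $g\ne\mathrm{id}$ changes at least $\sigma$ readings, and some $g$ changes exactly $\sigma$. Consequently, $\sigma\ge2f+1$ is necessary and sufficient for the true placement to be the only one fitting all but $f$ readings, under every corruption of at most $f$ readings.*

*Proof.* 1) The set is a projection of a semialgebraic set, so it is semialgebraic. Fix a real $g\in S_K$ other than the identity. Each measurement outside $K$ imposes a nonzero polynomial equation on its own points. The pairs $(g,X)$ satisfying (1), with $g\in S_K\setminus\{\mathrm{id}\}$ real, therefore have dimension at most

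$$
\delta(K)+dL-(N-|K|)\le dL-\sigma .
$$

Projecting to $X$ shows that the codimension is at least $\sigma$.

Conversely, a minimiser leaves out more than $\sigma$ measurements. Delete $\sigma$ of them. By Property 1, the remaining scheme has surplus zero. By Theorem 1 and Remark 1, almost every choice of its points admits a solution $g\ne\mathrm{id}$.

For this $g$, the equation of each deleted measurement holds on a set of codimension at most one. Indeed, it suffices to put its last point at equal distance from two given real points, as in Lemma 1. So the exceptional set has fibres of codimension at most $\sigma$ over a set of full dimension, and its codimension is at most $\sigma$.

2) Apply Theorem 1 to all subschemes. Deleting any $\sigma-1$ measurements leaves a constructible system, while the deletion just described does not. This proves the first sentence.

If $\sigma\ge2f+1$, a false placement disagrees with the corrupted data in at least $\sigma-f>f$ places. If $\sigma\le2f$, take a $g$ that changes exactly $\sigma$ readings, and replace $\min(f,\sigma)$ of these by the values that $g$ predicts. Then both placements fit all but at most $f$ readings. ∎

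### D. Trajectories in a hyperplane

Straight runs in the plane and ground vehicles in space need not be regular in the sense above. They require exactly one more condition.

**Theorem 3.** *Let one vehicle move in a hyperplane $\Pi$ containing no anchor, and define regular trajectories using hyperplanes of $\Pi$. For these trajectories, the system is constructible if and only if $\sigma\ge1$ and the anchors affinely span $\mathbb R^d$.*

*Proof.* Let $s$ be the reflection in $\Pi$.

*Necessity.* For each anchor $B$, the vectors $P-B$ with $P\in\Pi$ span $\mathbb R^d$. The proofs of Lemmas 2 and 3 thus apply unchanged, and $\sigma\ge1$ is necessary. If the anchors lie in a hyperplane, with reflection $s'$, then $s's$ is a roto-translation other than the identity that preserves all readings.

*Sufficiency.* For complex $g$, the affine function $\|P-g^{-1}B\|^2-\|P-B\|^2$ vanishes for all $P\in\Pi$ exactly when $g^{-1}B\in\{B,sB\}$. Take this as the definition of blindness, and define $S_K$ accordingly. The proof of Lemma 1 then applies within $\Pi$.

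For anchors $B,B'$ off $\Pi$ we have $\|B-sB'\|\ne\|B-B'\|$. So we cannot have both $g^{-1}B=B$ and $g^{-1}B'=sB'$. Hence, for $g\in S_K$, either $g$ or $gs$ fixes every anchor used in $K$. In particular $\dim S_K\le\delta(K)$.

If these anchors span $\mathbb R^d$, then $g=\mathrm{id}$, because $gs$ reverses orientation. If they span a hyperplane, then $\delta(K)=0$, and some measurement lies outside $K$ by hypothesis. In the remaining cases $\delta(K)>0$, and $\sigma\ge1$ gives $N-|K|>\delta(K)$. In the last two situations, Lemma 1 shows that $S_K$ contains no solution. ∎

## IV. Number of Indistinguishable Trajectories

We now take one vehicle with the minimal number $N=\binom{d+1}2$ of measurements, distributed as $n_1+\dots+n_p$. Let $D(n_1,\dots,n_p)$ be the number of $g\in SE(d,\mathbb C)$ satisfying $\|gP_k-B_{i_k}\|^2=\rho_k^2$ for all $k$, when the points, anchors and ranges are generic. We express $D$ as an intersection number and evaluate it by a fixed-point formula.

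**Notation.** Put $\nu=d+2$ and $\ell=\lfloor\nu/2\rfloor$. Let $\varepsilon=1$ for even $d$ and $\varepsilon=0$ for odd $d$. Take variables $x_1,\dots,x_\ell$ and extend them by $x_{\nu+1-i}=-x_i$, so that a middle entry is zero. Do the same for $y$. Write $x_{\le c}=(x_1,\dots,x_c)$ and $a_i=x_i+y_i$. Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$, with $h_j=0$ for $j<0$. Define

$$
\begin{aligned}
Z_k={}&\sum_{c=1}^{\ell}\Big[h_{k+1-c}(x_{\le c})\,h_{c-1}(y_{\le\nu+1-c})+h_{k+c-d-1}(x_{\le\nu+1-c})\,h_{d+1-c}(y_{\le c})\Big]\\
&-\varepsilon\,h_{k+1-\ell}(x_{\le\ell})\,h_{\ell-1}(y_{\le\ell}),\\[2pt]
R={}&\tfrac12h_{d+1}(x_{\le\ell},y_{\le\ell})-\tfrac{\varepsilon}{4}\,a_\ell\,h_d(x_{\le\ell},y_{\le\ell}),\\[2pt]
W={}&a_\ell\prod_{i<\ell}(a_i-a_{i+1})\prod_{i<j\le\ell}(x_i^2-x_j^2)(y_i^2-y_j^2)\prod_{i\le\ell}(x_iy_i)^{1-\varepsilon}.
\end{aligned}
$$

Here $Z_k$ will represent an anchor measured $k$ times, and $R$ the group of roto-translations. Let $\mathcal S$ be the set of pairs of signed permutations of $\ell$ letters. When $d$ is even, keep only the pairs whose total number of sign changes is even.

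### A. Conformal model

On $V=\mathbb C\oplus\mathbb C^d\oplus\mathbb C$, take the quadratic form $q(v_-,v,v_+)=v^\top v-v_-v_+$, with bilinear form $\langle\cdot,\cdot\rangle$. Let $Q\subset\mathbb P(V)$ be its quadric, of dimension $d$, and let $G=SO(V)$. Put $\hat P=(1,P,P^\top P)$ and $e=(0,0,1)$.

The stabiliser $G_e$ of $e$ is $SE(d,\mathbb C)$, acting by $\gamma\hat P=\widehat{\gamma P}$. With $\gamma=g^{-1}$, a range equation becomes

$$
\langle\hat P_k-\rho_k^2e,\ \gamma\hat B_{i_k}\rangle=0 .
$$

The points $[\hat P-\rho^2e]$ fill an affine chart of $\mathbb P(V)$, and the points $[\hat B]$ fill a chart of $Q$. So $D$ counts the $\gamma\in G_e$ with $\gamma b_i\in\Lambda_i$ for all $i$, where $b_i\in Q$ is a generic point and $\Lambda_i\subset\mathbb P(V)$ is a generic linear space of codimension $n_i$.

Choose a basis $f_1,\dots,f_\nu$ in which

$$
q=\sum_{i\le\ell}v_iv_{\nu+1-i}+(1-\varepsilon)v_{\ell+1}^2 .
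$$

Let $T\subset G$ be the torus of matrices $\operatorname{diag}(t_1,\dots,t_\nu)$ with $t_{\nu+1-i}=t_i^{-1}$ and middle entry, if any, equal to $1$. Let $U^-$ and $U^+$ be the lower and upper unitriangular subgroups of $G$.

We use the toroidal compactification $\mathcal X$ of $G$ given by the Coxeter fan of type $B_\ell$. It has the following standard properties ([17], [18], [20, Sec. 6.2]).

- $\mathcal X$ is smooth and projective. The action $\gamma\mapsto\alpha\gamma\beta^{-1}$ of $G\times G$ extends to it. By symmetry of the fan, so does the action of all pairs in $O(V)^2$ with equal determinants.
- Multiplication extends to an open chart $U^-\times\mathbb C^\ell\times U^+\subset\mathcal X$, where $\mathbb C^\ell\supset T$ has coordinates $t_2/t_1,\dots,t_\ell/t_{\ell-1},1/t_\ell$. The translates of this chart cover $\mathcal X$.
- The $T\times T$-fixed points are the translates of the origin $z$ of the chart by the normaliser of $T\times T$ in this group of pairs. They are indexed by $\mathcal S$.

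Let $-x_i$ and $y_i$ be the weights of $\alpha$ and $\beta$ on $f_i$. The coordinates of $\mathbb C^\ell$ give tangent weights $a_1-a_2,\dots,a_{\ell-1}-a_\ell,a_\ell$. The groups $U^-$ and $U^+$ give the positive roots in $x$ and in $y$. Thus $W$ is the product of the tangent weights at $z$.

We use the localisation formula [21]. On a smooth projective variety with isolated torus-fixed points, the integral of an equivariant class is the sum of its restrictions to those points, each divided by the product of the tangent weights. In particular, if the hyperplane class $\xi$ of $\mathbb P^{r-1}$ takes the values $\lambda_1,\dots,\lambda_r$ at the fixed points, then

$$
\int_{\mathbb P^{r-1}}\xi^j=h_{j-r+1}(\lambda_1,\dots,\lambda_r). \tag{5}
$$

Below, $\pi$ always denotes the projection to $\mathcal X$.

### B. Roto-translations

**Lemma 4.** *The class of the closure $\overline{G_e}\subset\mathcal X$ has an equivariant lift whose restrictions to the fixed points are $R(wx,w'y)$, for $(w,w')\in\mathcal S$.*

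*Proof.* The graph of $t\in T$ in $V\oplus V$ has the basis

$$
(f_i/t_i,\ f_i),\qquad(f_{\nu+1-i},\ f_{\nu+1-i}/t_i)\qquad(i\le\ell),
$$

together with $(f_{\ell+1},f_{\ell+1})$ when $\nu$ is odd. These vectors extend regularly to $\mathbb C^\ell$ and stay independent there. So the graphs of the elements of $G$ extend to an equivariant vector bundle $E$ of rank $\nu$ on $\mathcal X$. On the space of lines $\mathbb P(E_z)$, the hyperplane class $\xi$ takes the values $x_{\le\ell}$ and $y_{\le\ell}$, and also $0$ when $\nu$ is odd.

Let $Y\subset\mathbb P(E)$ be the closure of $\{(\gamma,[v:\gamma v]):\gamma\in G,\ q(v)=0\}$. In the coordinates $c_i,c_i',c_0$ of the basis above,

$$
q(v)=\sum_{i\le\ell}c_ic_i'/t_i+(1-\varepsilon)c_0^2 .
$$

For odd $\nu$, this form is nonzero on every fibre over the chart. For even $\nu$, the same is true after division by the coordinate $1/t_\ell$. Hence $Y$ has class $2\xi-\varepsilon a_\ell$ over the chart.

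The irreducible variety $Y$ maps onto $\{[v:v']:q(v)=q(v')=0\}$, which has dimension $2d+1$ and degree $4$. By Witt's theorem, the part with $v,v'\ne0$ is a single $G\times G$-orbit. A general fibre is reduced and is the closure of its part over $G$, so this holds for every fibre over that orbit. The fibre over $[e:e]$ is therefore $\overline{G_e}$, and the others are its translates.

Cutting by $2d+1$ general hyperplanes gives $4[\overline{G_e}]=\pi_*(\xi^{2d+1}[Y])$. By (5), the right-hand side restricts to $4R$ at $z$. The construction is invariant under the whole group acting on $\mathcal X$, which gives the other restrictions. ∎

### C. Measurements from one anchor

Let $\Gamma\subset\mathcal X\times Q\times Q$ be the closure of $\{(\gamma,b,\gamma b):\gamma\in G,\ b\in Q\}$. Let $\eta$ and $\zeta$ be the hyperplane classes of the first and second copies of $Q$. In ordinary cohomology, $\eta^d/2$ is the class of a point.

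**Lemma 5.** *All fibres of $\Gamma\to\mathcal X$ have dimension $d$. The class $\frac12\pi_*([\Gamma]\eta^d\zeta^k)$ restricts to $Z_k(wx,w'y)$ at the fixed points.*

*Proof.* On the graph $[v']=[tv]$ we have $v_iv'_j=(t_j/t_i)\,v_jv'_i$. For $i<j$, the ratio $t_j/t_i$ is regular on $\mathbb C^\ell$ and vanishes at $z$. By the product structure of the chart, the fibre $\Gamma_z$ satisfies $v_iv'_j=0$ for $i<j$. So it lies in the union of the sets

$$
C_c=\big(Q\cap\mathbb P\langle f_c,\dots,f_\nu\rangle\big)\times\big(Q\cap\mathbb P\langle f_1,\dots,f_c\rangle\big),\qquad 1\le c\le\nu .
$$

If $q(f_c)=0$, then $C_c$ is the product of a linear space and a quadric, and has dimension $d$. For the middle index of an odd $\nu$, it has dimension $d-1$.

The locus in $\mathcal X$ where the fibre dimension exceeds $d$ is closed and invariant. If it were nonempty, it would contain a fixed point, and hence $z$. Every component of every fibre has dimension at least $d$, so all fibres have pure dimension $d$.

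The restriction of $[\Gamma]$ over $z$ is therefore an effective invariant cycle with support $\Gamma_z$. It is homologous to the diagonal of $Q\times Q$, so its ordinary degree against $\eta^{d-j}\zeta^j$ is $2$ for each $0\le j\le d$. Moreover, if $q(f_c)=0$, the point $([f_c],[f_c])$ belongs to $\Gamma_z$ and lies on no $C_{c'}$ with $c'\ne c$.

For odd $\nu$, the $d+1$ sets $C_c$ with $q(f_c)=0$ are irreducible of degree $2$. Their second factors have the distinct dimensions $0,\dots,d$. So each occurs exactly once.

For even $\nu$, the same argument applies except to $C_\ell$ and $C_{\ell+1}$, whose second factors both have dimension $\ell-1$. Each is a union of two products of linear spaces, and they share the component

$$
C_*=\mathbb P\langle f_{\ell+1},\dots,f_\nu\rangle\times\mathbb P\langle f_1,\dots,f_\ell\rangle .
$$

No point $([f_c],[f_c])$ lies on $C_*$, so the other two components both occur. They exhaust the degree $2$, and $C_*$ does not occur.

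In both cases the cycle is $\sum_{q(f_c)=0}[C_c]-2\varepsilon[C_*]$. At $[f_i]$, the class $\zeta$ takes the value $x_i$ and the class $\eta$ takes the value $y_{\nu+1-i}$. A quadric cut out by $q$ has twice the hyperplane class. By (5), for $c\le\ell$ the integrals of $\frac12\eta^d\zeta^k$ over $C_c$ and $C_{\nu+1-c}$ are the two bracketed terms of $Z_k$. The cycle $-2\varepsilon[C_*]$ gives the last term. Invariance gives the other fixed points. ∎

### D. All distributions

**Theorem 4.** *For one vehicle, $d\ge2$ and $n_1+\dots+n_p=\binom{d+1}2$,*

$$
D(n_1,\dots,n_p)=\sum_{(w,w')\in\mathcal S}\frac{R\,Z_{n_1}\cdots Z_{n_p}}{W}\,(wx,\,w'y). \tag{6}
$$

*The sum does not depend on $x$ and $y$. Moreover:*

1. *If (4) equals zero, then for generic anchors and measurement points, (1) has exactly $D$ complex solutions, all simple.*
2. *For every anchor layout with $\sigma=0$, regular trajectories satisfy $2\le|\mathcal I|\le D$.*

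*Proof.* In the smooth variety $\mathcal X\times(Q\times Q)^p$, intersect the pullback of $\overline{G_e}$ with the pullbacks of $p$ copies of $\Gamma$. Every component of the intersection has dimension at least $N+pd$. Over $G_e$, the intersection is transverse and isomorphic to $G_e\times Q^p$. By Lemma 5, the part over $\overline{G_e}\setminus G_e$ has dimension at most $N-1+pd$. So the intersection is irreducible of the expected dimension, and its class is the product of the classes.

Map this intersection to the homogeneous variety $(Q\times\mathbb P(V))^p$. The subvariety $\prod_i(\{b_i\}\times\Lambda_i)$ has codimension $N+pd$. By Kleiman's theorem [22], the preimage of a general translate is empty or of the expected dimension, and it is smooth when the source and the subvariety are smooth. It therefore misses the boundary part and consists of $D$ simple points. By the projection formula,

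$$
D=\int_{\mathcal X}[\overline{G_e}]\ \prod_{i=1}^p\tfrac12\pi_*\big([\Gamma]\eta^d\zeta^{n_i}\big).
$$

Localisation, with Lemmas 4 and 5, gives (6).

1) The data $(P,B,\rho^2)$ having exactly $D$ solutions, all simple, contain a nonempty Zariski open set. We may take it invariant under moving all the $P_k$ by one roto-translation. By Lemma 2, the map sending $(g,P,B)$ to its data is dominant, so the preimage of this set is nonempty and open. Replacing $(g,P)$ by $(\mathrm{id},gP)$ shows that the preimage meets $\{g=\mathrm{id}\}$. This proves the claim.

2) By Theorem 1, all complex solutions are isolated and at least two are real. An isolated solution of a square holomorphic system persists under small perturbations. Perturbing to generic data shows that there are at most $D$ solutions. ∎

**Example 3.** For $d=2,3$, formula (6) gives the values below. It can be evaluated at $x=(1,0)$, $y=(2,4)$ for $d=2$, and at $x=(1,2)$, $y=(3,5)$ for $d=3$.

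| $d$ | Distribution | $D$ |
|---|---|---|
| 2 | $1+1+1$ | 6 |
| 2 | $2+1$ | 4 |
| 3 | $1+1+1+1+1+1$ | 40 |
| 3 | $2+1+1+1+1$ | 40 |
| 3 | $2+2+1+1$ | 32 |
| 3 | $2+2+2$ | 16 |
| 3 | $3+1+1+1$ | 16 |
| 3 | $3+2+1$ | 8 |

These are the classical counts [2], [10]. The first is smaller than the bound $8$ used in [1]. $\star$

## V. Local Constructibility

The system is *weakly constructible* at the true state if the identity is isolated in $\mathcal I$. For nonzero ranges, the Constructibility Gramian of [1] has the rank of $J^\top J$, since the two differ by positive weights and a change of coordinates.

**Theorem 5.** *In the setting of Theorem 1, for regular trajectories, the following are equivalent: $\sigma\ge0$; $J^\top J$ is nonsingular; the system is weakly constructible. The system is constructible if and only if $J^\top J$ remains nonsingular after the deletion of any one measurement.*

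*Proof.* Lemma 2 gives the first equivalence. If $\sigma\ge0$, then $\mathcal I$ is finite by Theorem 1. If $\sigma<0$, the identity is not isolated by Lemma 3.

If $\sigma\ge1$, every single deletion leaves a nonnegative surplus, by Property 1. If $\sigma=0$, deleting a measurement outside a minimiser makes the surplus negative. If $\sigma<0$, the matrix is singular before and after any deletion. Lemma 2, applied to the subschemes, and Theorem 1 finish the proof. ∎

Thus the redundancy criterion of [5] persists for anchors that are shared and in arbitrary position.

## VI. Conclusions

For intermittent ranges along regular trajectories, the surplus $\sigma$ decides local and global constructibility in every dimension, for every anchor layout and number of vehicles. When positive, it is also the codimension of the exceptional trajectories. For one vehicle with the minimal number of measurements, formula (6) counts the generic complex solutions for each distribution.

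Two questions remain. We have not determined when all the solutions counted by (6) can be real. We have also excluded simultaneous ranges from one measurement point, for which the equations in Lemma 1 can no longer be imposed one at a time.
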